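# How Much Correlation Does It Take to Learn Games with a Large Number of Players Sample-Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

In games with $m$ players, Nash equilibria take exponentially many samples to learn, whereas Correlated Equilibria (CE) and Coarse Correlated Equilibria (CCE) take polynomially many. The difference lies in one resource, the shared randomness of the output policy. This paper determines how much of it is needed. Call a distribution *$T$-sparse* if it is a mixture of $T$ product distributions.

First, we prove a dichotomy for one-step games. Let $\rho(T)$ be the minimax weighted regret of $T$ rounds of adversarial online learning (external regret for CCE, swap regret for CE). A $T$-sparse $\varepsilon$-equilibrium can be learned from $O(\log m)$ episodes if $\varepsilon>\rho(T)$, and requires $e^{\Omega(m)}$ episodes if $\varepsilon<\rho(T)$.

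Second, we determine the price of going further below this threshold. For a fixed number of actions and $\varepsilon\le c/\sqrt T$, the sample complexity is $\exp(\widetilde\Theta(m/T))$ up to polynomial factors. Each shared random bit thus halves the effective number of players.

Third, in Markov games with a fixed horizon $H$ and $B$ shared bits per episode, the corresponding complexity is $\exp(\widetilde\Theta(m\,2^{-B/H}))$.

## 1 Introduction

A game with $m$ players has exponentially many joint actions, and a central concern of multi-agent reinforcement learning is to avoid paying for all of them. Song, Mei and Bai (2021) asked when this is possible. For general-sum games, their answer depends on the solution concept. They showed that CCE and CE of Markov games can be learned with polynomially many episodes, while Nash equilibria need exponentially many even in one-step games (Rubinstein, 2016).

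These are the two ends of a spectrum. A Nash equilibrium needs no coordination during play. The "certified policy" of Song et al. needs a mediator who draws a fresh random index at every step and sends it to all players. Nothing in their results says whether this much coordination is necessary. For instance, they leave open whether one shared coin would already remove the exponential cost. This leads to the following

> **Question**: How does the sample complexity of learning an equilibrium depend on the amount of correlation that the equilibrium may use?

We answer this question for games with $m$ players, $H$ steps, $S$ states and $A$ actions per player. Our contributions are as follows.

- We find the exact boundary of sample-efficient learning in one-step games (Section 3). For every $A$, every sparsity $T$ and every class of deviations, it is the minimax weighted regret $\rho(T)$. Above this accuracy, independent no-regret learners succeed with $O(\log m)$ episodes. Below it, every algorithm needs $e^{\Omega(m)}$ episodes, even a centralized one with noiseless feedback. With two actions and one shared bit, the boundary for CCE is exactly $1/4$.

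- We design an algorithm that learns a $T$-sparse $\varepsilon$-CE, for any $T$ and $\varepsilon$, with $\exp(\widetilde O(m/T))$ episodes when $A$ is fixed. We also prove a lower bound of $\exp(\Omega(m/T))$ (Section 4). These bounds interpolate between Nash equilibria ($T=1$) and unrestricted correlated equilibria ($T\approx m$).

- For Markov games, we show that polynomial sample complexity requires about $H\log_2\min\{m,\varepsilon^{-2}\}$ shared bits per episode, and that about this many suffice (Section 5). Even an $H/20$-CCE of a repeated binary-action game requires $\Omega(H)$ bits.

- Technically, our lower bounds rest on a *stable pointer* into a long chain of hidden payoff vectors. Under any product distribution, the pointer concentrates on at most 18 positions. The construction is elementary and uses no earlier hardness result for Nash equilibria.

### 1.1 Related work

**Learning equilibria with many players.** Exponential query lower bounds for Nash equilibria are due to Babichenko (2016), Chen et al. (2017) and Rubinstein (2016). They build on the fixed-point instances of Hirsch et al. (1989), and cover $T=1$ at a small constant accuracy. On the positive side, no-regret learning finds approximate CE with $O(\log m)$ queries (Goldberg and Roth, 2016). Song et al. (2021), Jin et al. (2021) and Mao and Başar (2023) gave polynomial bounds for Markov games, and Daskalakis et al. (2023) did so with Markov output policies.

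**Sparse equilibria.** The closest work is that of Foster et al. (2023). They prove a $2^{\Omega(m)}$ query lower bound for sparse CCE in Markov games with $\mathrm{poly}(m)$ actions and steps, at a per-step accuracy of order $1/m$. Their reduction uses the long horizon to extract a Nash equilibrium, so it does not apply to one-step games. In the long-horizon setting, our Theorem 4 needs only two actions and constant per-step accuracy.

For one-step games, Anagnostides et al. (2024a,b) study the *computation* of sparse equilibria, and point out that the case $T=2$ already resists the reductions known for Nash equilibria. The recent preprint arXiv:2612.12219 gives further hardness results, along with algorithms for two players. Soleymani et al. (2026) study the different question of how many *pure* profiles a CE needs. We know of no earlier result that locates the sample threshold, or the exponent below it, for $T\ge2$.

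**Origins of the techniques.** Hidden chains that reveal one link per query are standard in optimization lower bounds (e.g. Carmon et al., 2020). Azrieli and Shmaya (2013) used random sign matrices in many-player games. Our selection rule adapts the recursion for private interior points (Bun et al., 2015; Kaplan et al., 2020), and its guarantee is a form of list replicability (Dixon et al., 2023; Chase et al., 2023).

Our algorithm combines four known devices:

- the stationary distributions of Hart and Schmeidler (1989) and Blum and Mansour (2007);
- implicit updates (Piliouras et al., 2022);
- a logarithmic barrier analyzed through the Markov chain tree theorem (Anagnostides et al., 2022);
- the observation that one sample serves all sufficiently smooth strategies (Daskalakis et al., 2024).

Entropy arguments in repeated games go back to Neyman and Okada (2000) and Gossner and Tomala (2007).

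## 2 Preliminaries

We write $c,C$ for positive absolute constants unless stated otherwise, and $\Delta_n$ for the simplex on $[n]$. Logarithms are natural unless a base is shown.

**One-step games.** Player $i\in[m]$ has actions $[A]$, with $A\ge2$, and mean reward $r_i:[A]^m\to[0,1]$. For a product distribution $x=(x_1,\dots,x_m)$, let $u_i(x)=(r_i(b,x_{-i}))_{b\in[A]}$. A *$T$-sparse* distribution has the form $\mu=\sum_{t=1}^Tw_tx^t$, where $w\in\Delta_T$ and each $x^t$ is a product distribution.

**Equilibria.** For $\phi:[A]\to[A]$, $f\in\Delta_A$ and $u\in[0,1]^A$, define
$$R_\phi(f,u)=\sum_b f(b)\big(u(\phi(b))-u(b)\big).$$
For a nonempty set $\Phi$ of such maps, define
$$\mathrm{gap}_\Phi(\mu)=\max_{i\in[m]}\max_{\phi\in\Phi}\sum_tw_tR_\phi\big(x^t_i,u_i(x^t)\big).$$
The condition $\mathrm{gap}_\Phi(\mu)\le\varepsilon$ defines an $\varepsilon$-CCE when $\Phi$ consists of the constant maps, and an $\varepsilon$-CE when $\Phi$ consists of all maps. For $T=1$, both are $\varepsilon$-Nash equilibria.

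**Markov games.** We use the episodic model of Song et al. (2021). An episode starts at a fixed state $s_1$. At step $h\in[H]$, the players see $s_h$, take a joint action $a_h$, receive rewards in $[0,1]$ and move to a random next state. The history of states and joint actions is public.

A correlated policy is an $\varepsilon$-CCE if no player gains more than $\varepsilon$ in total reward by switching to a history-dependent policy of her own. It is an $\varepsilon$-CE if this holds even when she may also use her recommended action. Every $\varepsilon$-CE is an $\varepsilon$-CCE.

**Learning setting.** The learner plays episodes and then outputs a policy. Our upper bounds allow random rewards in $[0,1]$. Our lower bounds use deterministic rewards, and let the learner choose every joint action and see every reward.

## 3 A Sharp Threshold for Sparse Equilibria

We first define the quantity that governs the threshold. It involves only one player and an adversary.

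**Definition 1 (Minimax weighted regret).** A $T$-round online strategy consists of weights $w\in\Delta_T$ and maps $f_t:(\{0,1\}^A)^{t-1}\to\Delta_A$. Let
$$\rho_\Phi(T)=\min_{w,f}\ \max_{u_1,\dots,u_T\in\{0,1\}^A}\ \max_{\phi\in\Phi}\ \sum_{t=1}^Tw_tR_\phi\big(f_t(u_1,\dots,u_{t-1}),u_t\big).$$

**Theorem 1 (Sharp threshold).** *Fix $A$, $T$, $\Phi$ and $\gamma\in(0,1)$.*

*(a) With probability $1-p$, a $T$-sparse $\mu$ with $\mathrm{gap}_\Phi(\mu)\le\rho_\Phi(T)+\gamma$ can be learned from $O(TA\gamma^{-3}\log(mAT/p))$ episodes. Each player uses only her own actions and rewards.*

*(b) There is $c=c(A,T,\gamma)>0$ such that the following holds for all $m\ge1/c$. For every algorithm that plays at most $e^{cm}$ episodes and outputs a $T$-sparse $\mu$, there is a game in which $\mathrm{gap}_\Phi(\mu)>\rho_\Phi(T)-\gamma$ with probability at least $1-e^{-cm}$.*

**Discussions.** Part (a) is the classical reduction to online learning. Part (b) says that this reduction is exactly optimal. Central control, noiseless feedback and any subexponential number of samples together cannot improve its accuracy by any constant. In particular, the faster rates of self-play (Syrgkanis et al., 2015; Daskalakis et al., 2021) cannot be achieved uniformly in $m$ from subexponentially many samples.

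For CCE with $A=2$, the threshold is explicit (Appendix B.3). With independent uniform signs $\xi_t$,
$$\rho(T)=\frac{\mathbb E|\xi_1+\dots+\xi_T|}{2T}.$$
This equals $\frac12,\frac14,\frac14,\frac3{16}$ for $T=1,2,3,4$, and is asymptotic to $(2\pi T)^{-1/2}$. For general $A$, the CCE threshold is $\Theta(\min\{1,\sqrt{\log A/T}\})$.

**Overview of techniques.** The hard game hides exponentially many random secrets $v_1,\dots,v_N$, each assigning a payoff vector to every player. At a joint action $a$, rewards are read from a secret that comes after all those with which $a$ is noticeably correlated. A query reveals at most one new secret, so the learner cannot reach the end of the chain.

The obvious rule would point just past the last secret whose correlation exceeds a threshold. This rule is unstable. A product distribution near the threshold can spread the pointer over many secrets, whose payoffs then average out. We instead use several thresholds and select an interior point of the resulting indices. Every product distribution then sees essentially at most 18 secrets, however small the thresholds are.

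Now sort the $T$ components of the output by their positions in the chain. Each component is nearly uncorrelated with its own secrets and with all later ones. Averaged over suitable groups of players, the components therefore form an online strategy. Every possible sequence of payoff vectors is assigned to some group, including the worst sequence for this strategy. The proof is in Appendices A and B.

## 4 Trading Correlation for Samples

Below the threshold, exponentially many samples are needed. This section determines how the exponent depends on $T$.

### 4.1 Algorithm description

The algorithm keeps a positive *slack* $z_e$ for each triple $e=(i,b,b')$ with $b\ne b'$. Let $x_i(z)$ be the stationary distribution of the continuous-time chain on $[A]$ that jumps from $b$ to $b'$ at rate $1/z_{(i,b,b')}$. Let $x(z)$ be the product of these distributions. Write $\psi(t)=t-1-\log t$, and divide vectors coordinatewise.

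> **Algorithm 1** (Implicit barrier steps with a movement budget)
>
> Set $W=2A/\varepsilon$, $D=mA^2\log(1+W)/T$, $z=\mathbf 1$ and $\mathcal K=\{\nu>0:\sum_e\psi(\nu_e)\le D\}$.
>
> While the recorded weights sum to less than $W$, let $\bar w$ be the remaining weight and do the following.
>
> 1. **Estimate.** By importance sampling from $x(z)$, build continuous $[0,1]^A$-valued functions $\hat u_i$ within $\varepsilon/4$ of $u_i$ on $\{x(z/\nu):\nu\in\mathcal K\}$.
> 2. **Solve.** Find $\nu\in\mathcal K$ and $w\in(0,\bar w]$ such that $x=x(z/\nu)$ satisfies
> $$z_e/\nu_e=z_e-w\,x_i(b)\big(\hat u_i(x)(b')-\hat u_i(x)(b)\big)\quad\text{for all }e=(i,b,b'),\tag{1}$$
> and either $w=\bar w$ or $\sum_e\psi(\nu_e)=D$.
> 3. **Update.** Record $(w,x)$ and set $z\leftarrow z/\nu$.
>
> Output $\sum_t(w_t/W)x^t$, where $(w_t,x^t)$ are the recorded pairs.

### 4.2 Overview of techniques

An online learner must commit to a strategy before seeing its payoffs. With $e^{O(AD)}$ samples, our learner can see the payoffs of *all* profiles within movement budget $D$ of the current one. It uses them to take an implicit step, as long as the budget allows.

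Such a step raises $\sum_e\log z_e$ by exactly the movement it uses. This potential never exceeds $\widetilde O(mA^2)$, so a budget of $\widetilde O(mA^2/T)$ per step leads to at most $T$ steps. The slacks stay positive, which certifies the equilibrium constraints.

### 4.3 Theoretical guarantee

**Theorem 2 (Correlation–sample trade-off).**

*(a) For every $T\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 outputs a $T$-sparse $\varepsilon$-CE with probability $1-p$. Its number of episodes is at most*
$$\mathrm{poly}\big(m,A,T,\varepsilon^{-1},\log(1/p)\big)\cdot\exp\Big(O\Big(\frac{mA^3}{T}\log\frac A\varepsilon\Big)\Big).$$
*For $A=2$, a variant achieves the exponent $O\big(\frac mT\log(2+\frac1{\varepsilon^2T})\big)$.*

*(b) Suppose $m\ge CT\log(2m)$ and $\varepsilon<1/(64\sqrt T)$. Learning a $T$-sparse $\varepsilon$-CCE with probability $1/2$ requires $\exp(cm/T)$ episodes, already for $A=2$.*

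**Discussions.** For two actions and $\varepsilon=1/(100\sqrt T)$, the exponents agree up to a constant. For smaller $\varepsilon$, they agree up to $\log(1/\varepsilon)$. The restriction on $T$ in (b) loses little, since by (a) the problem is polynomial for fixed $A$ once $T\ge m$. Algorithm 1 is centralized and solves a fixed-point problem, so we make no claim about its running time. The proof is in Appendix C.

## 5 Shared Randomness in Markov Games

In a Markov game, a mediator can send all its signals at the start, spread them over the episode, or reuse them. The following definition allows each of these.

**Definition 2 ($B$-bit policy).** A policy *uses $B$ shared bits* if there are integers $T_1,\dots,T_H$ with $\sum_h\log_2T_h\le B$ such that it runs as follows. At step $h$, a mediator draws a signal $\omega_h\in[T_h]$, whose law may depend on the history, the current state and the earlier signals. The players then act independently given the history, the current state and $\omega_1,\dots,\omega_h$. A deviating player does not see the signals.

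A mixture of $2^B$ history-dependent product policies is the case $T_1=2^B$. The certified policy of Song et al. (2021) uses $O(H\log K)$ bits after $K$ episodes of learning.

**Theorem 3 (Trade-off in Markov games).** *Let $T=2^{B/H}$ and $\varepsilon\in(0,1)$.*

*(a) A Markov $\varepsilon$-CE that uses $B$ shared bits can be learned with probability $1-p$ from*
$$\mathrm{poly}\big(m,A,S,H,\varepsilon^{-1},\log(1/p)\big)\cdot\exp\Big(O\Big(\frac{mA^3}{T}\log\frac{AH}\varepsilon\Big)\Big)$$
*episodes. For an $\varepsilon$-CCE, the exponential factor can be dropped if $T\ge CH^4\varepsilon^{-2}\log A$.*

*(b) Suppose $m\ge CHT\log(2m)$ and $\varepsilon<1/(64\sqrt T)$. Learning any $\varepsilon$-CCE that uses $B$ shared bits, with probability $1/2$, requires $\exp(cm/(HT))$ episodes. This holds already for $S=1$ and $A=2$.*

**Discussions.** Fix $A$, and let $S$, $H$ and $1/\varepsilon$ be at most polynomial in $m$. By Theorem 3, the least number of shared bits that permits polynomial sample complexity for $\varepsilon$-CCE is
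$$H\log_2\min\{m,\varepsilon^{-2}\}\ \pm\ O\big(H\log(H\log m)\big).$$
The budget is thus divided among the steps. The reason is that a signal can be inferred from the actions it coordinates, and is then spent.

**Long horizons.** Theorem 3(b) is informative when $H$ is smaller than $m$. For larger $H$, one might hope to replace correlation by threats of punishment, as in the folk theorem. The next result shows that threats cannot replace it, even at constant per-step accuracy.

**Theorem 4 (Repeated games).** *Let $m\ge C$ and $H\ge1$. Suppose an algorithm plays $K$ episodes and, in every game with $S=1$ and $A=2$, outputs with probability at least $1/2$ an $(H/20)$-CCE that uses at most $H/400$ shared bits. Then $(K+1)H\ge e^{cm}$.*

The case of zero bits gives an exponential lower bound for approximate Nash equilibria of repeated games. The proofs for this section are in Appendix D.

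## 6 Conclusion

We have quantified the correlation needed to learn general-sum games with many players. Adversarial online learning marks the exact boundary of sample-efficient learning, and well below that boundary the exponent of the sample complexity is inversely proportional to the sparsity. Several questions remain open. The upper and lower exponents differ by $\log(1/\varepsilon)$ and by polynomial factors in $A$ and $H$. We also do not know how the exponent behaves as $\varepsilon$ approaches $\rho(T)$, or the exact threshold when $H>1$.

## A Stable Pointers

This appendix builds the tool behind all our lower bounds. The standard concentration and information inequalities used here and below can be found in Boucheron et al. (2013).

### A.1 Selecting an interior point

Two nondecreasing sequences $q,q'$ of length $L$ *interlace* if $q_\ell\le q'_{\ell+1}$ and $q'_\ell\le q_{\ell+1}$ for all $\ell<L$. An *$(M,L,k)$-selector* is a map $F$ from nondecreasing sequences in $[M]^L$ to $[M]$ with two properties:

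- $q_1\le F(q)\le q_L$ for every $q$;
- $F$ takes at most $k$ values on any family of pairwise interlacing sequences.

**Lemma A.1.** *For every $M\ge16$ there is an $(M,L,18)$-selector with $L=O(\log\log M)$.*

*Proof.* We first construct an $(n,n,2)$-selector. Let $F(q)=\min_\ell(q_\ell+n-\ell)$, which lies in $[q_1,q_n]$. Suppose $q$ and $q'$ interlace. For $\ell\ge2$,
$$F(q')\le q'_{\ell-1}+n-\ell+1\le(q_\ell+n-\ell)+1.$$
For $\ell=1$, we have $F(q')\le n\le q_1+n-1$. Hence $F(q')\le F(q)+1$, and by symmetry $F$ takes at most two values on an interlacing family.

Next we turn an $(M,L,k)$-selector $G$ into a $(2^M-1,2L+1,3k)$-selector. Index the input as $q_{-L},\dots,q_L$, and let $I_\ell=[q_{-\ell},q_\ell]$. Let $d_\ell\in[M]$ be the largest $d$ such that $I_\ell$ contains a multiple of $2^{d-1}$. Put $d=G(d_1,\dots,d_L)$. Since $d\le d_L$, the interval $I_L$ contains a multiple of $2^{d-1}$. Let $F(q)$ be such a multiple nearest to $q_0$.

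If $q$ and $q'$ interlace, then $I'_\ell\subseteq I_{\ell+1}$ and $I_\ell\subseteq I'_{\ell+1}$ for $0\le\ell<L$. So $(d_\ell)$ and $(d'_\ell)$ interlace, and $d$ takes at most $k$ values on an interlacing family.

Fix one such value $d$ and a member $q$ that attains it. Since $d_1\le d$, the interval $I_1$ contains no multiple of $2^d$, and hence at most one multiple of $2^{d-1}$. Every member $q'$ with the same $d$ has $q'_0\in I_1$, and $F(q')$ is $q'_0$ rounded up or down to a multiple of $2^{d-1}$. This leaves at most three outputs for each $d$.

Applying this step twice gives a $(2^{2^n-1}-1,\,4n+3,\,18)$-selector. Restricting it to $[M]$ proves the lemma. ∎

### A.2 The pointer lemma

A *test* is a function $[A]^m\to\mathbb R$ that changes by at most $2/m$ when one action changes. For $\theta\in(0,1]$, we write throughout
$$y=\theta^2m,\qquad\delta=y^{-1/3}.$$

**Lemma A.2 (Stable pointer).** *Let $y\ge C$ and $N\le e^y$. To any tests $\sigma_1,\dots,\sigma_N$ one can associate a map $\lambda:[A]^m\to\Delta_{N+1}$ with the following properties, where $\sigma_{N+1}=0$.*

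1. *(Validity) $\lambda(a)$ has at most 18 nonzero entries, and $\lambda_j(a)>0$ implies $\sigma_j(a)\le3\theta$.*
2. *(Locality) If $\sigma_k(a)\le\theta$ for all $k\ge j$, then $\lambda(a)$ is supported on $[j]$, and it is unchanged when $\sigma_j,\dots,\sigma_N$ are replaced by zero.*
3. *(Smoothness) Changing one action changes $\lambda(a)$ by at most $\delta/\sqrt m$ in $\ell_1$.*
4. *(Stability) Every product distribution $x$ has a set $\Lambda(x)$ of at most 18 indices with $\mathbb P_{a\sim x}(\operatorname{supp}\lambda(a)\subseteq\Lambda(x))\ge1-1/y$. Moreover, $\mathbb E_{a\sim x}\sigma_k(a)\le3\theta$ for all $k\ge\min\Lambda(x)$.*

*Proof.* Take a selector $F$ from Lemma A.1 with $M\ge N+1$ and $L=O(\log y)$. Let $\alpha=\theta/L$, and let $\theta_\ell=3\theta-\ell\alpha$ for real $\ell\in[0,L]$. Define
$$s_j(a)=\max_{k\ge j}\sigma_k(a),\qquad q_\ell(a)=\min\{j:s_j(a)\le\theta_\ell\}\quad(\ell\in[L]),\qquad J(a)=F(q(a)).$$
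Each $s_j$ is a test. Also, $s_j$ is nonincreasing in $j$, and $q_\ell$ is nondecreasing in $\ell$.

Let $d_0=\alpha m/8$. Call $a'$ *near* $a$ if their Hamming distance is less than $d_0$. In that case $|s_j(a)-s_j(a')|<\alpha/4$ for all $j$. Set
$$\kappa_j(a)=\big(d_0-\operatorname{dist}(a,J^{-1}(j))\big)_+,\qquad\lambda(a)=\kappa(a)/\|\kappa(a)\|_1,$$
where the distance to the empty set is infinite. Then $\|\kappa(a)\|_1\ge d_0$. The vector $\lambda(a)$ is determined by the values of $J$ near $a$, and its support is the set of these values.

*Validity.* If $a'$ and $a''$ are near $a$, then $|s_j(a')-s_j(a'')|<\alpha$ for all $j$, so $q(a')$ and $q(a'')$ interlace. Hence the support has at most 18 elements. If $j=J(a')$ with $a'$ near $a$, then $j\ge q_1(a')$. Therefore $\sigma_j(a)\le s_j(a')+\alpha/4\le3\theta$.

*Locality.* For $a'$ near $a$, we have $s_j(a')\le\theta+\alpha/4\le\theta_L$. So every $q_\ell(a')$ is at most $j$ and is determined by $\sigma_1(a'),\dots,\sigma_{j-1}(a')$. The same then holds for $J(a')$.

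*Smoothness.* Changing one action changes at most 36 entries of $\kappa$, each by at most 1. So $\lambda$ changes by at most $72/d_0=576L/\sqrt{ym}$, which is at most $\delta/\sqrt m$ for large $y$.

*Stability.* Let $\bar s_j=\mathbb E_{a\sim x}s_j(a)$, and let $\bar q_\ell=\min\{j:\bar s_j\le\theta_{\ell+1/2}\}$ for $0\le\ell<L$. Call $a$ *typical* if $|s_j(a)-\bar s_j|\le\alpha/4$ for each $j\ge1$ of the form $\bar q_\ell$ or $\bar q_\ell-1$. By McDiarmid's inequality, $a\sim x$ is atypical with probability at most $4L\exp(-y/(32L^2))\le1/y$.

If $a'$ is near a typical point, then $|s_j(a')-\bar s_j|<\alpha/2$ at these indices. Hence
$$\bar q_0\le q_1(a')\le\bar q_1\le q_2(a')\le\dots\le\bar q_{L-1}\le q_L(a').$$
All such sequences $q(a')$ therefore interlace pairwise. Let $\Lambda(x)$ be the set of their at most 18 values under $F$. Each value is at least $\bar q_0$, so $\mathbb E\sigma_k\le\bar s_{\bar q_0}\le3\theta$ for $k\ge\min\Lambda(x)$. ∎

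### A.3 Hiding the end of the chain

Call a joint action $a$ *terminal* if $\lambda_{N+1}(a)>0$.

**Lemma A.3.** *Let $v_1,\dots,v_N$ be independent random secrets, and let the test $\sigma_j$ be determined by $v_1,\dots,v_j$. Suppose that $\mathbb P(\sigma_j(a)>\theta\mid v_1,\dots,v_{j-1})\le\beta$ for every fixed $a$ and $j$. Suppose also that the answer to a query $a$ is determined by $a$, $\lambda(a)$ and the secrets in the support of $\lambda(a)$. Then an algorithm with at most $N$ queries makes a terminal query with probability at most $N^2\beta$.*

*Proof.* Fix the algorithm's coins. Consider a simulated run in which the $k$-th query is answered using the pointer of the tests $(\sigma_1,\dots,\sigma_{k-1},0,\dots,0)$. By locality this pointer is supported on $[k]$, so the answer depends only on the query and $v_1,\dots,v_k$. By induction, the $k$-th simulated query $a^k$ depends only on $v_1,\dots,v_{k-1}$.

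Thus, with probability at least $1-N^2\beta$, we have $\sigma_j(a^k)\le\theta$ for all $k\le j\le N$. On this event, locality shows inductively that the real run equals the simulated run and that $\lambda(a^k)$ is supported on $[k]$. ∎

## B Proofs for Section 3

We use that $R_\phi$ is bilinear, that $|R_\phi|\le1$, and that
$$|R_\phi(f,u)-R_\phi(f',u')|\le\|f-f'\|_1+2\|u-u'\|_\infty.\tag{2}$$

### B.1 Proof of Theorem 1(a)

Take an optimal strategy $(w,f)$. Extend $f_t$ to inputs in $[0,1]^A$ by playing $\mathbb Ef_t(\tilde u_1,\dots,\tilde u_{t-1})$, where the $\tilde u_s\in\{0,1\}^A$ are independent with means $u_s$. By bilinearity and independence, the extended strategy also has regret at most $\rho_\Phi(T)$.

In round $t$, player $i$ applies $f_t$ to her estimates $\hat u_i^1,\dots,\hat u_i^{t-1}$. She mixes the result with the uniform distribution, with weight $\gamma/4$, to obtain $x_i^t$. The players then play $x^t$ for $CA\gamma^{-3}\log(2mAT/p)$ episodes. Let $\hat u^t_i(b)$ be player $i$'s average reward over the episodes in which she played $b$.

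By the Chernoff and Hoeffding bounds, with probability $1-p$ we have $\|\hat u_i^t-u_i(x^t)\|_\infty\le\gamma/4$ for all $i$ and $t$. Inequality (2) then bounds the gap of $\sum_tw_tx^t$ by $\rho_\Phi(T)+\gamma$. ∎

### B.2 Proof of Theorem 1(b)

**The game.** Let $\mathcal U=\{0,1\}^A$, $U=2^A$ and $n=18T$. Put
$$\kappa=\gamma/16,\qquad\theta=\frac{\kappa}{3AnU^n},\qquad N=\lfloor e^{y/(2n)}\rfloor.$$
Take $m$ so large that Lemma A.2 applies and $\delta\le\gamma/32$. The secret $v_j=(v_{j,i})_{i\in[m]}$ consists of independent uniform elements of $\mathcal U$.

A *cell before $j$* is a set of the form $P=\{i:v_{k,i}=c_k\text{ for all }k\in I\}$, where $I\subseteq[j-1]$, $|I|<n$ and $c_k\in\mathcal U$. Define the tests
$$\sigma_j(a)=\max_{P,b,u}\Big|\frac1m\sum_{i\in P}\mathbf 1\{a_i=b\}\Big(\mathbf 1\{v_{j,i}=u\}-\frac1U\Big)\Big|,$$
where $P$ ranges over cells before $j$, $b$ over $[A]$ and $u$ over $\mathcal U$. With the pointer $\lambda$ of Lemma A.2, the rewards are
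$$r_i(a)=\sum_{j\le N}\lambda_j(a)\,v_{j,i}(a_i).$$

**The output is rarely terminal.** By Hoeffding's inequality and a union bound, Lemma A.3 applies with $\beta=2AU(1+NU)^{n-1}e^{-2y}$. Hence $N^2\beta\le2A(2U)^ne^{-y}$.

Suppose the algorithm makes fewer than $N$ queries, and append one more query drawn from its output $\mu$. Let $\eta$ be the $\mu$-probability of the terminal actions. Lemma A.3 gives $\mathbb E\eta\le N^2\beta$. So $\eta\le\gamma/8$ except with probability $e^{-\Omega(m)}$, where the constant depends only on $A,T,\gamma$.

It remains to show that every $T$-sparse $\mu=\sum_tw_tx^t$ with $\eta\le\gamma/8$ has gap greater than $\rho_\Phi(T)-\gamma$. Averaging over the secrets then yields a fixed game.

**Dividing the chain into rounds.** Let $\bar\lambda^t=\mathbb E_{a\sim x^t}\lambda(a)$ and $\Lambda_t=\Lambda(x^t)\setminus\{N+1\}$. For $j\in\Lambda_t$, put $w_{t,j}=w_t\bar\lambda^t_j$. By stability,
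$$w_*:=\sum_t\sum_{j\in\Lambda_t}w_{t,j}\ge1-\delta-\eta.$$
Relabel so that the components with $\Lambda_t\neq\emptyset$ are $1,\dots,T'$ and the indices $J_t=\min\Lambda_t$ are nondecreasing. Let $\Lambda=\bigcup_t\Lambda_t$, so that $|\Lambda|\le n$. Assign to $j\in\Lambda$ the *round* $e(j)=\max\{t\le T':J_t\le j\}$. Then
$$j\in\Lambda_t\ \Rightarrow\ e(j)\ge t,\qquad\qquad j<J_t\ \Rightarrow\ e(j)<t.\tag{3}$$

For $\mathbf u=(u_1,\dots,u_{T'})\in\mathcal U^{T'}$, define
$$P(\mathbf u)=\{i:v_{j,i}=u_{e(j)}\text{ for all }j\in\Lambda\}.$$
Define $P_{<j}(\mathbf u)$ and $P_{\le j}(\mathbf u)$ in the same way, imposing only the conditions with index less than $j$, or at most $j$.

**A component cannot anticipate its own round.** Fix $\mathbf u$ and $t\le T'$, and let $j\in\Lambda$ with $j\ge J_t$. The set $P_{<j}$ is a cell before $j$. By Jensen's inequality and stability, for each $b$,
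$$\Big|\frac1m\sum_{i\in P_{\le j}}x^t_i(b)-\frac1{Um}\sum_{i\in P_{<j}}x_i^t(b)\Big|\le\mathbb E_{a\sim x^t}\sigma_j(a)\le3\theta.$$
Multiply by $U^{|\Lambda\cap[j]|}\le U^n$, and sum over $b$ and over these $j$. The sum over $j$ telescopes and gives $\|Y^t-Z^t\|_1\le\kappa$, where
$$Y^t=\frac{U^{|\Lambda|}}m\sum_{i\in P(\mathbf u)}x_i^t,\qquad Z^t=\frac{U^{|\Lambda\cap[J_t-1]|}}m\sum_{i\in P_{<J_t}(\mathbf u)}x_i^t.$$

Since $P_{<J_1}=[m]$, we have $\|Z^1\|_1=1$. Also, $\|Y^t\|_1$ does not depend on $t$, so it is at least $1-\kappa$. In particular, $P(\mathbf u)$ and its supersets $P_{<J_t}(\mathbf u)$ are nonempty.

Let $\bar Y^t(\mathbf u)$ and $\bar Z^t(\mathbf u)$ be the averages of $x^t_i$ over $P(\mathbf u)$ and $P_{<J_t}(\mathbf u)$. These are the normalizations of $Y^t$ and $Z^t$, so
$$\|\bar Y^t(\mathbf u)-\bar Z^t(\mathbf u)\|_1\le\frac{2\kappa}{1-\kappa}\le4\kappa.\tag{4}$$
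By (3), $\bar Z^t(\mathbf u)$ depends only on $u_1,\dots,u_{t-1}$.

**The induced online strategy.** For $k\in[T']$, define
$$w'_k=\sum_{(t,j):\,e(j)=k}w_{t,j},\qquad f_k=\frac1{w'_k}\sum_{(t,j):\,e(j)=k}w_{t,j}\bar Z^t(\mathbf u),$$
where the sums run over pairs with $j\in\Lambda_t$. If $w'_k=0$, let $f_k$ be uniform. By (3), only components $t\le k$ appear in $f_k$, so $f_k$ depends only on $u_1,\dots,u_{k-1}$.

Thus $(w'/w_*,f)$, padded with rounds of weight zero, is a $T$-round online strategy. By Definition 1, there are $\mathbf u$ and $\phi\in\Phi$ with
$$\sum_{t}\sum_{j\in\Lambda_t}w_{t,j}R_\phi\big(\bar Z^t(\mathbf u),u_{e(j)}\big)=\sum_kw'_kR_\phi(f_k,u_k)\ge w_*\rho_\Phi(T)\ge\rho_\Phi(T)-\delta-\eta.\tag{5}$$

**Some player has this regret.** By smoothness, $u_i(x^t)$ is within $\delta$ of $\sum_{j\le N}\bar\lambda_j^tv_{j,i}$ in every coordinate. For $i\in P(\mathbf u)$ and $j\in\Lambda_t$, we have $v_{j,i}=u_{e(j)}$. The remaining pairs $(t,j)$ have total weight at most $\delta+\eta$. Hence the gain from $\phi$, averaged over $i\in P(\mathbf u)$, is at least
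$$\sum_t\sum_{j\in\Lambda_t}w_{t,j}R_\phi\big(\bar Y^t(\mathbf u),u_{e(j)}\big)-3\delta-\eta.$$
By (2), (4) and (5), this is at least $\rho_\Phi(T)-4\kappa-4\delta-2\eta>\rho_\Phi(T)-\gamma$. ∎

### B.3 The threshold for CCE

Let $A=2$, and write $D_t=u_t(1)-u_t(2)$ and $z_t=f_t(1)-f_t(2)$. The regret equals
$$\tfrac12\Big(\Big|\sum_tw_tD_t\Big|-\sum_tw_tz_tD_t\Big).$$
Uniform random signs $D_t=\xi_t$ force regret $\frac12\mathbb E|\sum_tw_t\xi_t|$.

The strategy of Cover (1965) attains this value. Let $F_t(s)=\mathbb E|s+\sum_{k>t}w_k\xi_k|$. At $s=\sum_{k<t}w_kD_k$, choose $z_t\in[-1,1]$ with $2w_tz_t=F_t(s+w_t)-F_t(s-w_t)$. Convexity gives $F_t(s+w_tD_t)-w_tz_tD_t\le F_{t-1}(s)$, and this telescopes. The value is convex and symmetric in $w$, so uniform weights minimize it.

For general $A$, uniform random $u_t$ force regret $\mathbb E\max_b\sum_tw_t(u_t(b)-\frac12)$, which is again minimized by uniform weights. The order $\min\{1,\sqrt{\log A/T}\}$ then follows from the standard bounds for prediction with expert advice (Cesa-Bianchi and Lugosi, 2006).

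## C Proofs for Section 4

Theorem 2(b) is the case $H=1$ of Theorem 3(b), which is proved in Appendix D.3. Here we prove Theorem 2(a).

We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). It states that $x_i(z)(b)$ is proportional to $\sum_{\mathcal T}\prod_{e\in\mathcal T}z_e^{-1}$, summed over the spanning trees $\mathcal T$ of $[A]$ directed toward $b$. In particular, $x(z)$ is positive and continuous in $z$.

### C.1 The estimation step

**Lemma C.1.** *For $\nu\in\mathcal K$, the distributions $x=x(z/\nu)$ and $x^0=x(z)$ satisfy*
$$\prod_i\sum_b\frac{x_i(b)^2}{x^0_i(b)}\le e^{123AD}.$$

*Proof.* Let $\alpha_i$ be the maximum of $\sum_{e\in\mathcal T}|\log\nu_e|$ over the trees of player $i$. The tree theorem gives $|\log(x_i(b)/x_i^0(b))|\le2\alpha_i$. So the $i$-th factor is at most $\min\{e^{2\alpha_i},1+(e^{2\alpha_i}-1)^2\}$. This is at most $e^{41\chi(\alpha_i)}$, where $\chi(t)=\min\{|t|,t^2\}$.

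For any $k\le A$ real numbers, $\chi(\sum_{l\le k}|t_l|)\le A\sum_{l\le k}\chi(t_l)$. Indeed, use Cauchy–Schwarz if all $|t_l|\le1$, and otherwise bound the sum by $A\max_l|t_l|$. Also $\chi(t)\le3(e^t-1-t)=3\psi(e^t)$. Hence $\sum_i\chi(\alpha_i)\le3A\sum_e\psi(\nu_e)\le3AD$. ∎

Let $\mathcal X=\{x(z/\nu):\nu\in\mathcal K\}$, with the metric $d(x,x')=\sum_i\|x_i-x'_i\|_1$. Each coordinate of each $u_i$ is 1-Lipschitz in this metric. Choose a finite set $\mathcal N\subseteq\mathcal X$ such that every point of $\mathcal X$ is at distance less than $\varepsilon/8$ from $\mathcal N$. We may take $\log|\mathcal N|=O(mA\log(mA/\varepsilon))$.

For each pair $(i,b)$, play episodes in which player $i$ takes action $b$ and the others follow $x^0$. For $x\in\mathcal N$, her reward multiplied by $\prod_{k\ne i}x_k(a_k)/x^0_k(a_k)$ has mean $u_i(x)(b)$. Its second moment is at most $e^{123AD}$ by Lemma C.1, since every factor in that lemma is at least 1.

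The median-of-means estimator therefore estimates all these values within $\varepsilon/8$, with probability $1-p/T$, using
$$O\big(e^{123AD}\varepsilon^{-2}\log(|\mathcal N|mAT/p)\big)$$
episodes per pair $(i,b)$. Clip the estimates to $[0,1]$. Define $\hat u_i(x)$ as their average over $x'\in\mathcal N$ with weights proportional to $(\varepsilon/8-d(x,x'))_+$. This function is continuous on $\mathcal X$ and has error at most $\varepsilon/4$.

### C.2 The implicit step

For $e=(i,b,b')$, write $\hat R_e(x)=x_i(b)(\hat u_i(x)(b')-\hat u_i(x)(b))$. Equation (1) is equivalent to
$$\nu=\mathbf 1+wG(\nu),\qquad\text{where}\quad G_e(\nu)=\nu_e\hat R_e(x(z/\nu))/z_e.$$
The map $G$ is continuous on $\mathcal K$. The set $\mathcal K$ is compact and convex, and has $\mathbf 1$ in its interior. Let $\|\cdot\|_{\mathcal K}$ be the gauge of $\mathcal K-\mathbf 1$, and put
$$w(\nu)=\frac{\bar w}{\max\{1,\|\bar wG(\nu)\|_{\mathcal K}\}}.$$
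Then $\nu\mapsto\mathbf 1+w(\nu)G(\nu)$ maps $\mathcal K$ continuously into itself, so it has a fixed point by Brouwer's theorem. At this point, either $w(\nu)=\bar w$ or $\nu$ lies on the boundary of $\mathcal K$. So Step 2 always has a solution.

### C.3 Proof of Theorem 2(a)

**Sparsity.** Let $z'=z/\nu$ and $x=x(z')$. Stationarity of each $x_i$ gives $\sum_e\hat R_e(x)/z'_e=0$. By (1), $\nu_e-1=w\hat R_e(x)/z'_e$, so $\sum_e(\nu_e-1)=0$. Therefore
$$\sum_e\log z'_e-\sum_e\log z_e=-\sum_e\log\nu_e=\sum_e\psi(\nu_e).$$
Every round other than the last thus raises $\sum_e\log z_e$ by $D$. This sum starts at zero. Summing (1) over the rounds so far gives
$$0<z_e=1-\sum_tw_t\hat R^t_e\le1+W,\tag{6}$$
where $\hat R_e^t$ is the value of $\hat R_e$ in round $t$. So the potential is always at most $mA(A-1)\log(1+W)<TD$. Hence there are at most $T$ rounds.

**Accuracy.** By (6), $\sum_tw_t\hat R_e^t<1$ for all $e$. The estimated gain from a map $\phi$ is a sum of at most $A$ such quantities, divided by $W$. It is therefore at most $\varepsilon/2$. By (2), the estimation error adds at most $\varepsilon/2$. The episode count follows from Appendix C.1.

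**Two actions.** In the variant, replace $\bar w$ by $\min\{\bar w,2W/T\}$, and set $D=\frac{2m}T\log(1+\frac{W^2}{2T})$. Write $z_1,z_2$ for the two slacks of one player.

Stationarity and (1) give $(\nu_1,\nu_2)=(1+\zeta,1-\zeta)$ with $|\zeta|\le w/(z'_1+z'_2)$. Hence
$$z'_1z'_2-z_1z_2=z'_1z'_2\,\zeta^2\le w^2/4.$$
Since $\sum_tw_t^2\le2W^2/T$, the potential never exceeds $m\log(1+\frac{W^2}{2T})=TD/2$, and it never decreases. So at most $\lfloor T/2\rfloor$ rounds exhaust the movement budget. At most $\lceil T/2\rceil$ rounds have $w=\bar w$. The rest of the proof is unchanged. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3(a)

We reduce to one-step games by the optimistic exploration scheme of Brafman and Tennenholtz (2002) and Daskalakis et al. (2023). Let $\beta=\varepsilon/(6H^2S)$. We maintain a set $\mathcal C$ of pairs $(h,s)$, each stored with a policy that reaches it with probability at least $\beta$. Initially $\mathcal C$ is empty.

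Each phase sets $\overline V_{H+1,i}=0$ and treats the steps $h=H,\dots,1$ in turn.

- If $(h,s)\notin\mathcal C$, set $\overline V_{h,i}(s)=H-h+1$, and let $\pi_h(s)$ be any product distribution.
- If $(h,s)\in\mathcal C$, consider the one-step game with random rewards $(r_{h,i}+\overline V_{h+1,i}(s_{h+1}))/H$. We can sample it by running the stored policy until it reaches $(h,s)$. Use Theorem 2(a) to learn a $\lfloor T\rfloor$-sparse $\varepsilon/(4H^2)$-CE, and call it $\pi_h(s)$. Let $\overline V_{h,i}(s)$ be an empirical mean of $r_{h,i}+\overline V_{h+1,i}(s_{h+1})$ under $\pi_h(s)$, accurate to $\varepsilon/(8H)$.

Then run $\pi$ to estimate all its visitation probabilities within $\beta$. If some pair outside $\mathcal C$ has estimate at least $2\beta$, add it with the policy $\pi$ and start a new phase. Otherwise output $\pi$.

There are at most $HS+1$ phases. By Chernoff and union bounds, all steps succeed with probability $1-p$, at a polynomial overhead over the one-step algorithm. The policy $\pi$ uses at most $H\log_2T=B$ bits.

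Because $\pi$ is Markov, the recommendation at $(h,s)$ has law $\pi_h(s)$ given any history. Backward induction therefore shows that any deviation of player $i$ has value at most
$$\overline V_{1,i}(s_1)+H\Big(\frac\varepsilon{4H}+\frac\varepsilon{8H}\Big).$$
The output policy leaves $\mathcal C$ with probability at most $3\beta HS$. Hence $\overline V_{1,i}(s_1)\le V^\pi_{1,i}(s_1)+\varepsilon/8+3\beta H^2S$, where $V^\pi_{1,i}(s_1)$ is her value under $\pi$. These errors sum to $\varepsilon$.

We may assume that $T$ is polynomially bounded, since the exponent is $O(1)$ once $T\ge mA^3\log(AH/\varepsilon)$. For the claim about CCE, use Theorem 1(a) as the one-step algorithm, with $\lceil C'H^4\varepsilon^{-2}\log A\rceil\le T$ rounds and the bound $\rho(T)=O(\sqrt{\log A/T})$. ∎

### D.2 Two lemmas

Let the actions be $\pm1$. (For $A>2$, add copies of the action $-1$; the proofs are unchanged.) Take $N=\lfloor e^{y/8}\rfloor$ independent uniform secrets $v_j\in\{\pm1\}^m$, and the tests $\sigma_j(a)=\langle a,v_j\rangle/m$. With the pointer of Lemma A.2, define
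$$g(a)=\sum_{j\le N}\lambda_j(a)v_j\in[-1,1]^m.$$

**Lemma D.1.** *If $y\ge C$, the following hold.*

1. *$\langle a,g(a)\rangle/m\le3\theta$ for every $a$.*
2. *Changing one action changes each $g_i$ by at most $\delta/\sqrt m\le\theta$.*
3. *An algorithm with at most $N$ queries to $g$ makes a terminal query with probability at most $e^{-y/4}$.*
4. *With probability at least $1-e^{-2y}$, every $w\in\mathbb R^N_{\ge0}$ with $\|w\|_1\le1$ satisfies $\frac1m\|\sum_jw_jv_j\|_1\ge\|w\|_2/\sqrt2-3\theta$.*

*Proof.* Items 1 and 2 follow from validity and smoothness. Item 3 is Lemma A.3 with $\beta=e^{-y/2}$, which holds by Hoeffding's inequality.

For item 4, let $X_i=(v_{j,i})_{j\le N}$ and
$$Z=\sup_w\Big(\mathbb E|\langle w,X_1\rangle|-\frac1m\sum_i|\langle w,X_i\rangle|\Big).$$
Symmetrization, the contraction principle and the maximal inequality for sub-Gaussian variables give $\mathbb EZ\le2\sqrt{2\log(N+1)/m}\le2\theta$. Each $X_i$ affects $Z$ by at most $1/m$, so McDiarmid's inequality gives $\mathbb P(Z>3\theta)\le e^{-2y}$. Finally, $\mathbb E|\langle w,X_1\rangle|\ge\|w\|_2/\sqrt2$ by the Khintchine inequality (Szarek, 1976). ∎

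Write $\tau_h$ for the joint actions up to step $h$, and $\Omega_h=(\omega_1,\dots,\omega_h)$. Entropy $\operatorname{Ent}$ and mutual information $I$ are measured in bits.

**Lemma D.2 (Information budget).** *In a game with one state, a policy with $B$ shared bits satisfies $\sum_hI(\Omega_h;a_h\mid\tau_{h-1})\le B$. The same holds when one player deviates.*

*Proof.* Let $I_h$ be the $h$-th term. Then
$$\operatorname{Ent}(\Omega_h\mid\tau_h)=\operatorname{Ent}(\Omega_h\mid\tau_{h-1})-I_h\le\operatorname{Ent}(\Omega_{h-1}\mid\tau_{h-1})+\log_2T_h-I_h.$$
Sum over $h$ and use that entropy is nonnegative. ∎

### D.3 Proof of Theorem 3(b)

**The game.** Form $H$ groups of $m'=\lfloor m/H\rfloor$ players. Any remaining players receive zero. Build $g$ for $m'$ players with $\theta=1/(448\sqrt T)$. Then $y=\theta^2m'\ge cm/(HT)$. By the hypothesis on $m$, we may assume that $y$ exceeds any fixed multiple of $\log(2m)$.

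Player $i$ of group $h$ is rewarded as follows.

- Before step $h$, she receives 1 for playing $+1$ and 0 otherwise.
- At step $h$, she receives $\frac12(1+a_ig_i(a))$, where $a$ is the joint action of group $h$.
- After step $h$, she receives 0.

An episode makes $H$ queries to $g$. Suppose the algorithm plays $K\le e^{y/16}$ episodes, so that $(K+1)H\le N$. Append one episode played by its output policy $\pi$. By Lemma D.1 and Markov's inequality, two events hold together with probability greater than $1/2$. The first is item 4 of that lemma. The second is that $\pi$ makes a terminal query with probability $\eta\le e^{-y/8}\le1/(64\sqrt T)$. Fix such secrets and such a $\pi$.

**One step has little information.** By Lemma D.2, some step $h$ has $I(\Omega_h;a_h\mid\tau)\le B/H$, where $\tau=\tau_{h-1}$. Let $a$ be the joint action of group $h$ at this step, and draw $J\sim\lambda(a)$. Given $(\tau,\Omega_h)$, the law of $a$ is a product. So stability gives
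$$\operatorname{Ent}(J\mid\tau,\Omega_h)\le1+\log_218+\frac{\log_2(N+1)}y\le7.$$
By data processing, $\operatorname{Ent}(J\mid\tau)\le B/H+7$.

Let $w(\tau)=(\mathbb P(J=j\mid\tau))_{j\le N}$. Every probability vector $q$ satisfies $\|q\|_2\ge2^{-\operatorname{Ent}(q)/2}$. Apply this to the law of $J$ given $\tau$, remove the entry $N+1$, and use Jensen's inequality. This yields
$$\mathbb E\|w(\tau)\|_2\ge\frac1{\sqrt{128T}}-\eta.\tag{7}$$

**A profitable deviation.** Let player $i$ of group $h$ play $+1$ before step $h$. At step $h$, let her play the sign of $\sum_jw_j(\tau)v_{j,i}$. She plays arbitrarily at histories that have probability zero under $\pi$.

On a run of $\pi$, let $\Gamma_i$ be the change in her step-$h$ reward if only her step-$h$ action is replaced by this sign. Couple that run with the run in which she deviates, using the same randomness.

- If $\pi$ has her play $+1$ at all steps before $h$, the two runs agree until step $h$. She then gains exactly $\Gamma_i$.
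- Otherwise, she gains at least 1 before step $h$. Her total gain is then at least 1 minus her step-$h$ reward under $\pi$, which is at least $\Gamma_i$.

So her expected gain is at least $\mathbb E\Gamma_i$. By item 2 of Lemma D.1,
$$2\,\mathbb E\Gamma_i\ge\mathbb E\Big|\sum_jw_j(\tau)v_{j,i}\Big|-\theta-\mathbb E[a_ig_i(a)].$$
Average over the group, and apply items 1 and 4 together with (7). Twice the average gain is at least
$$\frac1{16\sqrt T}-\eta-7\theta\ge\frac1{32\sqrt T}.$$
Some player therefore gains at least $1/(64\sqrt T)>\varepsilon$. Averaging over the secrets gives a fixed game on which the algorithm fails with probability greater than $1/2$. ∎

### D.4 Proof of Theorem 4

Build $g$ for all $m$ players with $\theta=1/4000$, and take $m$ so large that $\delta\le10^{-3}$. At every step, the reward is
$$r_i(a)=1-(-a_ig_i(a))_+=1-\tfrac12\big(|g_i(a)|-a_ig_i(a)\big).$$
Suppose $(K+1)H\le N$. As in Appendix D.3, with probability greater than $1/2$, item 4 of Lemma D.1 holds and the output $\pi$ makes a terminal query with probability $\eta\le10^{-3}$.

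**Some player has low value.** At a nonterminal $a$, the vector $\lambda(a)$ has at most 18 nonzero entries, all in $[N]$. So item 4 gives $\|g(a)\|_1/m\ge\frac16-3\theta$. By item 1, the average reward at $a$ is at most $1-\frac1{12}+3\theta$. Hence some player $i$ has value at most $H(1-\frac1{12}+3\theta+\eta)$ under $\pi$.

**She can secure a high value.** We define her deviation recursively in $h$. All probabilities below refer to the process in which she deviates. Let $G=g_i(+1,a_{h,-i})$, and let $\bar G(\omega)=\mathbb E[G\mid\tau_{h-1},\Omega_h=\omega]$. She draws $\Omega'$ from the posterior of $\Omega_h$ given $\tau_{h-1}$, and plays the sign of $\bar G(\Omega')$.

By item 2, her loss $1-r_i$ is at most $\theta+\ell(\Omega',a_{h,-i})$, where
$$\ell(\omega,a_{h,-i})=\big(-\operatorname{sign}(\bar G(\omega))\,G\big)_+\in[0,1].$$
Given $(\tau_{h-1},\Omega_h)$, the other players act independently. So item 2 and the Efron–Stein inequality give
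$$\mathbb E\,\ell(\Omega_h,a_{h,-i})\le\mathbb E|G-\bar G(\Omega_h)|\le\delta.$$
Given $\tau_{h-1}$, the pair $(\Omega',a_{h,-i})$ is distributed as the product of the marginals of $(\Omega_h,a_{h,-i})$. By Pinsker's and Jensen's inequalities, replacing $\Omega_h$ by $\Omega'$ raises the expectation of $\ell$ by at most $\sqrt{I_h\log 2/2}$, where $I_h=I(\Omega_h;a_h\mid\tau_{h-1})$.

By Lemma D.2 and Cauchy–Schwarz, these terms sum to at most $\sqrt{HB\log2/2}\le0.03H$. Her gain is therefore at least
$$H\Big(\frac1{12}-0.03-4\theta-\delta-\eta\Big)>\frac H{20}.$$
So a successful algorithm must have $(K+1)H>N\ge e^{cm}$. ∎
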